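\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent{\it #1:\enspace}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Kakeya obstruction to finite-time input-to-state stability\\ for hyperbolic systems with pointwise damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which constant-coefficient symmetric hyperbolic systems on a torus can be made finite-time input-to-state stable (FTISS), with respect to bounded in-domain disturbances, by a pointwise damping. The damping may be the subdifferential of any nonnegative convex potential that vanishes at the origin and has polynomial growth. This class contains sublinear damping, dry friction, and fixed-time laws with superlinear terms. We prove that a suitable damping exists if and only if the coefficient matrices commute. If they do not commute, as for acoustics in two or more dimensions, and if the potential also satisfies a doubling condition, then the solution starting from a generic continuous datum never reaches the origin. As an application, we show that the wave equation on a torus of dimension at least two, with monotone damping of polynomial growth and a continuous power-type restoring force, has no uniform settling time for data that are small in $C^1\times C^0$. The proofs iterate a Besicovitch construction inside nonlinear geometric optics.
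\end{abstract}

\section{Introduction}

Input-to-state stability (ISS), which goes back to Sontag \cite{Sontag}, is now a standard description of robustness for ordinary and partial differential equations (PDEs) \cite{Mironchenko}. Finite-time input-to-state stability (FTISS) \cite{Hong,Lopez} requires in addition that the influence of the initial state disappear after a finite time. In finite dimension it is usually obtained from fractional powers of the state \cite{Bhat}. Superlinear powers are added when the settling time should not depend on the initial state \cite{Polyakov}.

Sun, Zheng, and Zhu \cite{Sun} carried the FTISS over to infinite-dimensional systems. They established it for
\begin{align*}
w_t=w_{yy}-k|w|^{r-1}w+f,\qquad k>0,\quad 0<r<1,
\end{align*}
and stressed that a sublinear term, which is easy to exploit in finite dimension, is hard to exploit in a PDE. Their proof uses diffusion, through an interpolation inequality. It is therefore natural to ask when a finite-time controller, applied at each point of the domain to the value of the state at that point, still works for a PDE without diffusion.

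Several positive results are known. Pointwise sublinear damping extinguishes sufficiently regular solutions of Schr\"odinger equations in low dimension \cite{Carles}, as well as solutions of Ginzburg--Landau equations \cite{Begout}. Finite-time convergence can also be produced by feedback depending on a global norm of the state \cite{PCR} and, for strings, by transparent boundary conditions \cite{Alabau}. For the wave equation with a pointwise sliding-mode controller, asymptotic convergence was proved in \cite{Pisano}. The closest negative result known to us is that a string with dry friction can stop only if its initial slope and velocity are bounded \cite{Friction}. That obstruction comes from large amplitudes, against which a bounded friction is weak. It says nothing about small data, or about controllers that are strong at both small and large amplitudes.

The aim of this work is to answer the question for constant-coefficient symmetric hyperbolic systems on a torus, and for all dampings that derive from a nonnegative convex potential of polynomial growth vanishing at the origin. The contributions are:
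\begin{enumerate}[(i)]
\item proving that some damping in this class yields the FTISS with respect to the amplitude of the disturbance, in some normed state space contained in $L^2$, if and only if the coefficient matrices commute (Theorem~\ref{th1});
\item proving, for noncommuting matrices and under a doubling condition on the potential, that generic continuous data never reach the origin, and that for a $C^1$ potential a generic transient disturbance has the same effect on any given smooth datum (Theorem~\ref{th2});
\item proving that the scalar wave equation in dimension at least two has no uniform settling time for data small in $C^1\times C^0$, even if a continuous, possibly non-Lipschitz, power-type restoring force is added (Theorem~\ref{th3}).
\end{enumerate}

The sufficiency of commutation is elementary, and the work lies in the necessity. A fixed-time controller removes small and large amplitudes quickly. In order to survive, a wave must keep a moderate amplitude on a set whose measure shrinks together with its energy. We take a beam that is about to die and replace a thin part of it by many narrower beams. These are disjoint, and behave like their parent, until shortly before its death. They then overlap as in a Besicovitch set, which restores an amplitude of order one for a \emph{fixed} additional time. The initial amplitude does not increase, so the operation can be repeated indefinitely.

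We rely on several earlier ideas. The use of Besicovitch sets to concentrate waves comes from Fefferman \cite{Fefferman}; see \cite{Tao} for the linear wave equation. Our tree is a variant of the Perron tree used by Keich \cite{Keich}, randomized in the spirit of \cite{Bateman}. Commutation is also Brenner's condition for the $L^p$ well-posedness, $p\neq2$, of the undamped system \cite{Brenner}, and we follow him in using \cite{Motzkin}. His theorem does not exclude extinction, since strong superlinear damping can absorb an oscillation at a focus \cite{JMR}. For this reason we need a tree whose multiplicity has bounded moments of any prescribed order. The correctors in Section~\ref{sec:optics} are the usual ones of geometric optics \cite{Rauch}.

In the rest of the paper, we first fix the notation. Sections~\ref{sec:notion} and~\ref{sec:main} contain the setting and the results for hyperbolic systems. We construct the tree in Section~\ref{sec:tree}, use it to prolong the life of beams in Section~\ref{sec:beams}, and return to the PDE in Section~\ref{sec:optics}. Section~\ref{sec:wave} treats the wave equation, and Section~\ref{sec:end} concludes.

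\paragraph*{Notation} Let $\T^N:=\R^N/\mathbb{Z}^N$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\|\cdot\|$ for the spatial $L^2$-norm, $\|\cdot\|_\infty$ for the supremum norm, and $L^1L^2$ for $L^1(0,T;L^2)$. The subdifferential of a convex function $\Phi$ is $\partial\Phi$. A set is meagre if it is a countable union of nowhere dense sets, and a property is generic if it holds outside a meagre set.

The class $\mathcal K$ consists of the continuous strictly increasing functions on $\R_{\ge0}$ that vanish at $0$. A continuous function $\beta:\R_{\ge0}^2\to\R_{\ge0}$ belongs to $\mathcal{GKL}$ if $\beta(\cdot,0)\in\mathcal K$, each $\beta(s,\cdot)$ is nonincreasing, and $\beta(s,t)=0$ for $t\ge T_*(s)$ with a continuous function $T_*$.

\section{FTISS for symmetric hyperbolic systems}

\subsection{The system and the notion of FTISS}\label{sec:notion}

Let $A_1,\dots,A_N$ be real symmetric $d\times d$ matrices. Set $A(\xi):=\sum_i\xi_iA_i$ and $L:=\partial_t+\sum_iA_i\partial_{x_i}$. We consider
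\begin{align}\label{sys}
Lz+\partial\Phi(z)\ni f\quad\text{in }\R_{>0}\times\T^N,\qquad z(0)=z_0,
\end{align}
where $z(t,x)\in\R^d$ and $f$ is an in-domain disturbance. We always assume \textbf{(H1)} below, whereas \textbf{(H2)} is used only in Theorem~\ref{th2}.
\begin{enumerate}
\item[\textbf{(H1)}] $\Phi:\R^d\to\R_{\ge0}$ is convex, $\Phi(0)=0$, and $\Phi(z)\le C(1+|z|^{2p})$ for some integer $p\ge2$.
\item[\textbf{(H2)}] $\Phi(2z)\le C(1+|z|^2+\Phi(z))$.
\end{enumerate}
Both hold for every damping of the form $\sum_ik_i|P_iz|^{r_i-1}P_iz$, where $k_i>0$, $r_i\ge0$, and the $P_i$ are orthogonal projections. The exponent $r_i=0$ gives dry friction.

We record two consequences of convexity. We have $\Phi(Z+e)\le\frac12\Phi(2Z)+\frac12\Phi(2e)$, and $|\gamma|\le\max_{|e|=1}\Phi(\zeta+e)$ for $\gamma\in\partial\Phi(\zeta)$. Hence
\begin{align}\label{growth}
\Phi(Z+e)+|\gamma|\le C_0\left(1+\Phi(2Z)+|e|^{2p}\right),\qquad\forall\gamma\in\partial\Phi(Z+e).
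\end{align}
Next, let $\gamma\in\partial\Phi(\zeta)$ and $\gamma'\in\partial\Phi(\zeta')$, and let $Y$ and $\zeta'$ lie within distance $K$ of $Z$. Two subgradient inequalities and \eqref{growth} give
\begin{align}\label{three}
(\gamma'-\gamma)\cdot(\zeta-Y)\le\Phi(Y)-\Phi(\zeta')-\gamma'\cdot(Y-\zeta')\le C_K\left(1+\Phi(2Z)\right)|Y-\zeta'|.
\end{align}
No bound on $\zeta$ or $\gamma$ is needed here.

\begin{lemma}\label{wp}
For smooth $z_0$ and $f$, system \eqref{sys} has a unique strong solution, that is, a function $z\in L^\infty_{\rm loc}(\R_{\ge0};H^1)\cap W^{1,\infty}_{\rm loc}(\R_{\ge0};L^2)$ with $z(0)=z_0$ and $f-Lz\in\partial\Phi(z)$ a.e. It satisfies $\Phi(z)\in L^1((0,T)\times\T^N)$ for all $T$, and two strong solutions satisfy
\begin{align}\label{contr}
\|z(t)-\bar z(t)\|\le\|z_0-\bar z_0\|+\int_0^t\|f-\bar f\|\dd s.
\end{align}
\end{lemma}
\begin{proof}
The estimate \eqref{contr} follows from symmetry and monotonicity. Replace $\partial\Phi$ by its Yosida approximation \cite{Brezis}. Applied to translates in $x$ and $t$, \eqref{contr} bounds the approximate solutions uniformly in the stated spaces. The equation then bounds the damping terms in $L^\infty_{\rm loc}(\R_{\ge0};L^2)$. We pass to the limit by compactness and by the strong--weak closedness of $\partial\Phi$. Finally, $\Phi(z)\le(f-Lz)\cdot z$.
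\end{proof}

By \eqref{contr}, the solution map extends continuously to $z_0\in L^2$ and $f\in L^1_{\rm loc}(\R_{\ge0};L^2)$. Solutions are understood in this sense. In the absence of disturbances, a solution that reaches $0$ stays there. Let $U_c$ be the space of bounded continuous maps $\R_{\ge0}\to C(\T^N;\R^d)$.

\begin{definition}[cf.\ \cite{Sun}]
Let $\mathcal X$ be a normed space contained in $L^2(\T^N;\R^d)$. System \eqref{sys} is FTISS in $\mathcal X$ if there are $\beta\in\mathcal{GKL}$ and $\vartheta\in\mathcal K$ such that, for all $z_0\in\mathcal X$ and $f\in U_c$, the solution stays in $\mathcal X$ and
\begin{align*}
\|z(t)\|_{\mathcal X}\le\beta(\|z_0\|_{\mathcal X},t)+\vartheta(\|f\|_\infty),\qquad\forall t\ge0.
\end{align*}
\end{definition}

\subsection{Characterization of the FTISS}\label{sec:main}

Our first main result identifies the systems for which a pointwise finite-time damping exists.

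\begin{theorem}\label{th1}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item The matrices $A_1,\dots,A_N$ commute.
\item For some $\Phi$ satisfying \textbf{(H1)}, system \eqref{sys} is FTISS in $L^q$ for every $q\in[2,\infty]$.
\item For some $\Phi$ satisfying \textbf{(H1)}, system \eqref{sys} is FTISS in some normed space $\mathcal X\subset L^2$.
\item For some $\Phi$ satisfying \textbf{(H1)} and some $T,\delta>0$, every solution with $f=0$, $z_0\in C^\infty$, and $\|z_0\|_\infty\le\delta$ satisfies $z(T)=0$.
\end{enumerate}
\end{theorem}

Condition (i) always holds for $N=1$. It fails for acoustics with $N\ge2$ and for Maxwell's equations. Our second main result shows that in such cases the settling time is typically infinite.

\begin{theorem}\label{th2}
Assume that the matrices $A_i$ do not all commute and that $\Phi$ satisfies \textbf{(H1)} and \textbf{(H2)}.
\begin{enumerate}[(i)]
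\item Let $f=0$, and let $\mathcal X$ be $C(\T^N;\R^d)$ or $L^q(\T^N;\R^d)$ with $2\le q<\infty$. The data whose solutions vanish at some time form a meagre subset of $\mathcal X$.
\item Let $\Phi\in C^1$, and fix $z_0\in C^\infty$, for example $z_0=0$. The disturbances for which the solution vanishes at some time $t\ge1$ form a meagre subset of $\{f\in U_c\mid f(t)=0\text{ for }t\ge1\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Consider the damping $k(|z|^{-1/2}z+z+|z|^2z)$ with any $k>0$. The corresponding ordinary differential equation is fixed-time stable, and \eqref{sys} is exponentially ISS in $L^2$. For noncommuting matrices, Theorem~\ref{th2} nevertheless gives arbitrarily small continuous data that never reach the origin. On the other hand, the nonlocal damping $k\|z\|^{r-1}z$, $0<r<1$, gives $\frac{\mathrm d}{\mathrm dt}\|z\|\le-k\|z\|^r+\|f\|$, and hence the FTISS in $L^2$, for all $A_i$. The obstruction is thus due to the pointwise character of the feedback.
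\end{remark}

Both theorems are proved at the end of Section~\ref{sec:optics}.

\subsection{A Perron tree with bounded moments}\label{sec:tree}

The point of the next lemma is that its constants do not depend on the compression factor $D$.

\begin{lemma}\label{tree}
For each integer $p\ge2$ there is a constant $C_p$ with the following property. For all $D\ge1$ and $\theta\in(0,1)$ there are finitely many moving open intervals $I_l(s)=I_l(0)+u_ls$, $s\in\R$, of total length $D$ and with distinct nonzero velocities $u_l$, such that, with $\rho(s,\cdot):=D^{-1}\sum_l\one_{I_l(s)}$:
\begin{enumerate}[(i)]
\item the intervals $I_l(s)$ are pairwise disjoint for $s\ge1$;
\item $\left|\bigcup_lI_l(s)\right|\le4$ for $0\le s\le1-\theta$;
\item $\int_0^1\int_\R\rho^p\dd x\dd s\le C_p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a binary tree of large depth $n$. For a leaf $\sigma\in\{0,1\}^n$, let $\sigma|k$ be its ancestor at depth $k$. Attach to the nodes independent random variables $\alpha_\varsigma$, uniform on $[0,1]$. Define
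\begin{align*}
x_\sigma(t):=\sum_{k=1}^n2^{-k}\left(\sigma_k(t-k)+\alpha_{\sigma|k}\right),\qquad I_\sigma(t):=x_\sigma(t)+(0,D2^{-n}),
\end{align*}
and $\rho:=D^{-1}\sum_\sigma\one_{I_\sigma}$. Let $M:=n+1+D$, and let $k_*$ be the largest integer with $D2^{k_*-n}\le1$.

\emph{Step 1: disjointness and compression.} Suppose that $\sigma$ and $\sigma'$ first differ at depth $k$, with $\sigma_k=1$. For $t\ge n$,
\begin{align*}
x_\sigma-x_{\sigma'}\ge2^{-k}(t-k)-\sum_{i=k+1}^n2^{-i}(t-i)-\sum_{i=k}^n2^{-i}=2^{-n}(t-n-1).
\end{align*}
Thus the intervals are disjoint for $t\ge M$. If $t\in[k,k+1]$ with $0\le k\le k_*$, the terms of $x_\sigma$ with index greater than $k$ have their sum in $2^{-k}[-2,1]$. The union of the intervals then has measure at most $2^k(3\cdot2^{-k}+D2^{-n})\le4$.

\emph{Step 2: one subtree.} Fix $t$ and $1\le k\le k_*$. Set
\begin{align*}
\pi_k:=2^{k-n}+(1+|t-k|)^{-1},\qquad U_k(\sigma):=\sum_{i>k}2^{k-i}\sigma_i.
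\end{align*}
As $\sigma$ runs over the leaves below a node of depth $k$, $U_k$ runs over $2^{k-n}\mathbb Z\cap[0,1)$. The terms of $x_\sigma$ with index at least $k$ have the sum
\begin{align}\label{tail}
2^{-k}\left((t-k)(\sigma_k+U_k(\sigma))+r\right),\qquad|r|\le2.
\end{align}
For a node $\varsigma$ of depth $k$, let $\rho_\varsigma$ be the contribution to $\rho$ of the leaves below $\varsigma$. Fix $x$ and the variables at the strict ancestors of $\varsigma$. By \eqref{tail}, a leaf below $\varsigma$ can cover $x$ only if $(t-k)U_k$ lies in a fixed interval of length $5$. There are at most $C2^{n-k}\pi_k$ such leaves. Integrating first in $\alpha_\varsigma$, we see that each covers $x$ with probability at most $D2^{k-n}$. Therefore
\begin{align}\label{subtree}
\E\left[\rho_\varsigma(t,x)\mid\text{strict ancestors of }\varsigma\right]\le C\pi_k.
\end{align}

Suppose that $I_\sigma$ meets $I_{\sigma'}$, where $\sigma$ and $\sigma'$ first differ at depth $k$. By \eqref{tail}, $\sigma$ belongs to the deterministic set
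\begin{align*}
\mathcal B_k:=\left\{\sigma\;\middle|\;|t-k|\min\{U_k(\sigma),1-U_k(\sigma)\}\le5\right\},
\end{align*}
which contains a proportion at most $C\pi_k$ of the leaves. Let $\Theta:=1+\sum_{k=1}^{k_*}\pi_k\one_{\mathcal B_k}$. For the uniform probability on the leaves, Minkowski's inequality gives
\begin{align}\label{Theta}
\|\Theta\|_{L^{p-1}}\le1+C\sum_{k=1}^n\pi_k^{1+1/(p-1)}\le C(p),
\end{align}
uniformly in $t$, $n$, and $D$.

\emph{Step 3: moments.} Let $J:=\E\int\rho(t,x)^p\dd x$, which is finite. Expand $p-1$ of the factors as a sum over leaves $\sigma^1,\dots,\sigma^{p-1}$, and condition on the variables along their paths. Suppose that $x$ lies in all the intervals $I_{\sigma^i}$.

The leaves below $\sigma^i|k_*$ contribute at most $2^{n-k_*}/D\le2$ to $\rho(t,x)$. Every other leaf lies below a node $\varsigma$, of some depth $k\le k_*$, which is on none of the paths and is the sibling of some $\sigma^i|k$. The estimate \eqref{subtree} applies to this node, and $\rho_\varsigma(t,x)=0$ unless $\sigma^i\in\mathcal B_k$. Hence the conditional expectation of $\rho(t,x)$ is at most $C\sum_i\Theta(\sigma^i)$.

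Write $\rho_{[G]}:=D^{-1}\sum_\sigma G(\sigma)\one_{I_\sigma}$, so that $\int\rho_{[G]}\dd x$ is the mean of $G$. By symmetry and two applications of H\"older's inequality,
\begin{align*}
J\le Cp\,\E\int\rho_{[\Theta]}\rho^{p-2}\le Cp\,\E\int\rho_{[\Theta^{p-1}]}^{\frac1{p-1}}\,\rho^{\frac{p(p-2)}{p-1}}\le Cp\,\|\Theta\|_{L^{p-1}}J^{\frac{p-2}{p-1}}.
\end{align*}
Together with \eqref{Theta}, this gives $J\le C_p$. Some realization therefore satisfies $\int_0^M\int\rho^p\le C_pM$.

Finally, take $n$ so large that $k_*/M\ge1-\theta$, set $t=Ms$, and add $1$ to all velocities.
\end{proof}

\subsection{Beams with arbitrarily long lifetime}\label{sec:beams}

We now study a one-dimensional system, which will describe the amplitudes of square waves traveling close to one ray.

Fix a nonzero subspace $E\subset\R^d$ with orthogonal projection $\Pi$. Fix a measurable \emph{background} $Z_0:\R_{\ge0}\to\R^d$ that vanishes for large $t$ and is such that $\omega:=1+\Phi(2Z_0)$ is integrable on bounded intervals. Fix also a \emph{seed}, which consists of $t_1\in(0,1]$, $a^0\in E$, and $q\in C_c^\infty((0,t_1);E)$.

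A \emph{configuration} consists of distinct velocities $v_1,\dots,v_n$ and bounded open sets $K_1,\dots,K_n\subset\R$ such that the sets $K_j+v_jt$ are pairwise disjoint for $0\le t\le t_1$. From now on, $\E$ denotes the average over independent uniform signs $\varepsilon_j\in\{-1,1\}$. The \emph{beam system} for the amplitudes $a_j(t,x)\in E$ is
\begin{subequations}\label{beam}
\begin{align}
&(\partial_t+v_j\partial_x)a_j=-\Pi\,\E[\varepsilon_j\Gamma]+q(t)\one_{K_j+v_jt},\qquad a_j(0)=a^0\one_{K_j},\\
&\Gamma(t,x,\varepsilon)\in\partial\Phi\Big(Z_0(t)+\sum_i\varepsilon_ia_i(t,x)\Big).
\end{align}
\end{subequations}

\begin{lemma}\label{beamwp}
System \eqref{beam} has a solution $a\in C(\R_{\ge0};L^2)$ that is absolutely continuous along a.e.\ characteristic and satisfies
\begin{align}\label{beambound}
|a_j(t,\cdot)|\le\left(|a^0|+\|q\|_{L^1}\right)\one_{K_j+v_jt},\qquad|\Gamma|\le C\omega(t).
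\end{align}
The function $a$ is unique, and $\|a(t)\|$ is nonincreasing for $t\ge t_1$.
\end{lemma}
\begin{proof}
Replace $\Phi$ by its Moreau envelope $\Phi_\kappa$. Its gradient is Lipschitz, so the system can be solved by iteration along characteristics. Averaging first in $\varepsilon_j$ and using monotonicity, we get $a_j\cdot\E[\varepsilon_j\Gamma]\ge0$. With \eqref{growth}, this gives \eqref{beambound} uniformly in $\kappa$. By the subgradient inequality, two approximate solutions satisfy
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\|a^\kappa-a^{\kappa'}\|^2\le C\max_{|e|\le C}|\Phi_\kappa-\Phi_{\kappa'}|(Z_0(t)+e).
\end{align*}
The right-hand side is dominated by $C\omega$ and tends to $0$ as $\kappa,\kappa'\to0$. Thus $a^\kappa$ converges in $L^2$, locally uniformly in time. A subsequence of $\Gamma^\kappa/\omega$ converges weakly-$*$, and the subgradient inequalities pass to the limit. The last two assertions follow from monotonicity.
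\end{proof}

We call $\sup\{t\mid a(t)\ne0\}$ the \emph{lifetime} of the configuration. For a single beam, the solution has the form $A_*(t)\one_{K_1+v_1t}$, where $A_*$ solves the corresponding ordinary differential inclusion. We call the seed \emph{active} if $A_*(t_1)\ne0$.

\begin{proposition}\label{long}
For every background and every active seed, there are configurations with arbitrarily long lifetime.
\end{proposition}
\begin{proof}
By \eqref{growth} and Khintchine's inequality, there is a constant $C_1$, depending only on $\Phi$, such that
\begin{align}\label{khin}
\E\,\Phi\Big(Z_0(t)+e+\sum_l\varepsilon'_lB_l\Big)\le C_1\Big(\omega(t)+\Big(\sum_l|B_l|^2\Big)^p\Big)
\end{align}
for all $|e|\le1$, all finite families $B_l\in E$, and independent signs $\varepsilon_l'$. Fix $\tau\in(0,1)$ such that
\begin{align}\label{tau}
C_1\Big(4\sup_{t\ge0}\int_t^{t+\tau}\omega+C_p\tau\Big)\le\frac18.
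\end{align}
A single beam has lifetime greater than $t_1$. It therefore suffices to turn any configuration with finite lifetime $T_0>t_1$ into one with lifetime at least $T_0+\tau/2$.

\emph{Step 1: the new configuration.} We have $a(t)=0$ for $t\ge T_0$, and the derivatives along characteristics are bounded by $C\omega$. Hence there is $t_0\in(\max\{t_1,T_0-\tau/2\},T_0)$ such that $\sum_i|a_i|\le1$ for $t\ge t_0$. Some component, say $a_1$, is nonzero at time $t_0$. After a Galilean change of variables, $v_1=0$.

Choose $x_0\in K_1$ with $\alpha:=|a_1(t_0,x_0)|\in(0,1]$. Avoiding a null set, we may assume that $x_0$ is a Lebesgue point of the map $x\mapsto a(\cdot,x)\in L^1(0,t_0+\tau)$, and that the equation for $a_1$, the inclusion for $\Gamma$, and the above bounds hold a.e.\ on the line $x=x_0$. Translate $x_0$ to $0$.

Apply Lemma~\ref{tree} with $D:=\alpha^{-2}$ and with $\theta$ so small that
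\begin{align}\label{theta}
C_1D\int_{t_0}^{t_0+\theta\tau}\omega\le\frac18.
\end{align}
For $\eta>0$, define
\begin{align*}
s(t):=\frac{t_0+\tau-t}{\tau},\qquad J_l(t):=\eta I_l(s(t)).
\end{align*}
These intervals are disjoint for $t\le t_0$. For $0\le t\le t_0+2$ they lie in an interval $S:=[-R\eta,R\eta]$, where $R$ does not depend on $\eta$.

Replace $K_1$ by $K_1\setminus S$, and add one beam for each $J_l$, with velocity $-\eta u_l/\tau$. For small $\eta$ we have $S\subset K_1$ and all velocities are distinct, so this is a configuration. Denote its old amplitudes by $a_i^\eta$, its new amplitudes by $b_l$, the new signs by $\varepsilon'_l$, and the selection by $\Gamma^\eta$. By \eqref{beambound}, $a_1^\eta=0$ in $S$, and $b_l$ is supported in $J_l$. The constants $C$ below do not depend on $\eta$.

\emph{Step 2: the other beams barely change.} Outside $S$, the families $a^\eta$ and $a$ solve the same monotone system. Inside $S$, they are bounded and their derivatives along characteristics are bounded by $C\omega$. Thus $e_i:=a_i^\eta-a_i$ satisfies $\|e_i(t)\|^2\le C\eta$ for $t\le t_0+2$.

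For $i\ge2$ and $\ell:=\eta^{1/4}$,
\begin{align*}
|e_i(t,x)|\le\frac1\ell\int_0^\ell|e_i(t+t',x+v_it')|\dd t'+C\int_t^{t+\ell}\omega.
\end{align*}
The map $(t,t')\mapsto(t+t',x+v_it')$ has Jacobian $|v_i|\ne0$, and $e_i$ has bounded support. Hence, for a.e.\ $x\in S$,
\begin{align*}
\int_0^{t_0+\tau}|e_i(t,x)|\dd t\le C\eta^{1/2}/\ell+C\ell=C\eta^{1/4}.
\end{align*}
Set
\begin{align*}
W:=Z_0(t)+\sum_{i\ge2}\varepsilon_ia_i(t,0),\qquad W^\eta:=Z_0(t)+\sum_{i\ge2}\varepsilon_ia^\eta_i(t,x).
\end{align*}
The difference $W^\eta-W$ is bounded. By the last estimate and the choice of $x_0$, its mean modulus on $(0,t_0+\tau)\times S$ tends to $0$. It follows that
\begin{align}\label{Wclose}
\int_0^{t_0+\tau}\int_S\omega(t)\,\E|W^\eta-W|\dd x\dd t=o(\eta).
\end{align}

\emph{Step 3: the new beams copy their parent until $t_0$.} Define
\begin{align*}
B_l(t,x):=a_1(\min\{t,t_0\},0)\one_{J_l(t)}(x),\qquad\hat b:=\sum_l\varepsilon'_lb_l,\qquad\hat B:=\sum_l\varepsilon'_lB_l.
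\end{align*}
Then $b(0)=B(0)$, and $\Gamma^\eta\in\partial\Phi(W^\eta+\hat b)$ in $S$.

Let $t<t_0$ and $x\in J_l(t)$. No other new beam is present at this point. Put $\Gamma^\flat:=\Gamma(t,0,\varepsilon'_l,\varepsilon_2,\dots,\varepsilon_n)$. Then $\Gamma^\flat\in\partial\Phi(W+\hat B)$, and the derivative of $B_l$ along its characteristic is $-\Pi\E[\varepsilon_l'\Gamma^\flat]+q$. By \eqref{three} with $Y=W^\eta+\hat B$,
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}\|b-B\|^2=\int_{\bigcup J_l(t)}\E\left[(\Gamma^\flat-\Gamma^\eta)\cdot(\hat b-\hat B)\right]\dd x\le C\omega(t)\int_S\E|W^\eta-W|\dd x.
\end{align*}
Thus $\|(b-B)(t_0)\|^2=o(\eta)$ by \eqref{Wclose}.

\emph{Step 4: they survive until $t_0+\tau$.} For $t>t_0$ we have $q=0$, the functions $B_l$ are freely transported, and $\sum_l|B_l|^2=\rho(s(t),x/\eta)$. In particular, $\|B(t)\|^2=\eta$. The subgradient inequality, $\Phi\ge0$, and \eqref{growth} give
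\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}\|b-B\|^2&=\int_{\bigcup J_l(t)}\E\left[\Gamma^\eta\cdot(\hat B-\hat b)\right]\dd x\\
&\le\int_{\bigcup J_l(t)}\E\left[\Phi(W+\hat B)+C\omega|W^\eta-W|\right]\dd x.
\end{align*}
Here $|W-Z_0|\le1$. We integrate and use \eqref{khin}, \eqref{Wclose}, and Lemma~\ref{tree}. For $t<t_0+\theta\tau$, we bound the measure of the union by $D\eta$. By \eqref{tau} and \eqref{theta},
\begin{align*}
\frac12\|(b-B)(t_0+\tau)\|^2\le\eta C_1\Big(4\int_{t_0}^{t_0+\tau}\omega+D\int_{t_0}^{t_0+\theta\tau}\omega+C_p\tau\Big)+o(\eta)\le\frac\eta4+o(\eta).
\end{align*}
Since $\|B\|^2=\eta$, we get $b(t_0+\tau)\ne0$ for small $\eta$. As $t_0+\tau>T_0+\tau/2$, the proof is complete.
\end{proof}

\subsection{From beams to solutions}\label{sec:optics}

The next proposition places a long-lived configuration on top of a given state. Inequality \eqref{approx} says that the result is an approximate solution, in the form required by the energy method.

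\begin{proposition}\label{optics}
Assume that the matrices $A_i$ do not all commute. Let $T\ge1$ and $\delta>0$. Let $\bar z,\bar\gamma\in L^2((0,T)\times\T^N)$ satisfy $\bar\gamma\in\partial\Phi(\bar z)$ a.e.\ and $\Phi(2\bar z)\in L^1$. Then there are constants $c,C>0$, positive numbers $\eta_k\to0$, smooth functions $y_k,f_k$, and nonnegative functions $P_k,R_k$ such that
\begin{align}
&\|y_k\|_\infty\le C,\qquad\sup_t\|y_k(t)\|_{L^1}\le C\eta_k^N,\qquad\|y_k(T)\|^2\ge c\eta_k^N,\label{size}\\
&\|P_k\|_{L^1}=o(\eta_k^N),\qquad\|R_k\|_{L^1L^2}=o(\eta_k^{N/2}),\label{errors}
\end{align}
and, at a.e.\ $(t,x)$, for all $\zeta\in\R^d$ and $\gamma\in\partial\Phi(\zeta)$,
\begin{align}\label{approx}
-(\gamma-\bar\gamma+Ly_k-f_k)\cdot(\zeta-\bar z-y_k)\le P_k+R_k|\zeta-\bar z-y_k|.
\end{align}
One can arrange that
\begin{enumerate}
\item[(a)] $f_k=0$ and $\|y_k(0)\|_\infty\le\delta$.
\end{enumerate}
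If $\operatorname{diam}\partial\Phi(\bar z)\le\delta$ a.e., one can arrange instead that
\begin{enumerate}
\item[(b)] $\|f_k\|_\infty\le\delta$, $f_k=0$ for $t\ge1$, and $\|y_k(0)\|=o(\eta_k^{N/2})$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: a curved eigenvalue.} Take a ball in $\R^N\setminus\{0\}$ on which the number of distinct eigenvalues of $A(\xi)$ is maximal. On this ball the eigenvalues and eigenprojections are smooth. If all eigenvalues were affine there, they would be linear by homogeneity, and the characteristic polynomial of $A(\xi)$ would split into linear forms. By the Motzkin--Taussky theorem \cite{Motzkin}, symmetric matrices whose linear combinations have eigenvalues linear in the coefficients commute. This is excluded.

Hence there are an eigenvalue $\lambda(\xi)$, with eigenprojection $\Pi(\xi)$, a point $\xi_*$, and a vector $\nu$ such that $\nu\cdot D^2\lambda(\xi_*)\nu\ne0$. Set
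\begin{align*}
V:=\nabla\lambda(\xi_*),\qquad u:=D^2\lambda(\xi_*)\nu,\qquad\Pi:=\Pi(\xi_*),\qquad E:=\Pi\R^d.
\end{align*}
The function $\nu\cdot\nabla\lambda$ is strictly monotone in the direction $\nu$ near $\xi_*$. Moving $\xi_*$ slightly, we may therefore assume that
\begin{align}\label{meanok}
\det\left(A(\nu)-(V\cdot\nu)I\right)\ne0.
\end{align}
Homogeneity gives $D^2\lambda(\xi_*)\xi_*=0$, so $\nu$ is not parallel to $\xi_*$. Differentiating $A(\xi)\Pi(\xi)=\lambda(\xi)\Pi(\xi)$ gives
\begin{align}\label{group}
\Pi(\xi)A_i\Pi(\xi)=\partial_i\lambda(\xi)\Pi(\xi).
\end{align}

\emph{Step 2: a ray and a configuration.} Let $\bar\omega:=1+\Phi(2\bar z)$. For $x_0\in\T^N$, let $Z_0(t)$, $\gamma_0(t)$, $\omega(t)$ be the values of $\bar z$, $\bar\gamma$, $\bar\omega$ at $(t,x_0+Vt)$. Near this ray we lift $x$ to $\R^N$ and use the variable
\begin{align*}
X:=(x-x_0-Vt)/\eta.
\end{align*}
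By the Lebesgue differentiation theorem for Banach-valued functions, we can choose $x_0$ such that $\omega\in L^1(0,T)$, the pointwise hypotheses hold a.e.\ on the ray, and, as $\eta\to0$,
\begin{align}\label{leb}
(\bar z,\bar\gamma)\to(Z_0,\gamma_0)\ \text{in }L^2,\qquad\bar\omega\to\omega\ \text{in }L^1
\end{align}
on bounded subsets of $(0,T)\times\R^N_X$. In the rest of this proof, norms are taken with respect to $\mathrm dX=\eta^{-N}\mathrm dx$. Extend $Z_0$ and $\gamma_0$ by zero for $t>T$.

In case (a), take $q=0$ and $|a^0|=\delta/2$. This seed is active if $t_1$ is small.

In case (b), take $a^0=0$ and $q\in C_c^\infty((0,1);E)$ with $\|q\|_\infty=\delta$. The one-beam amplitude $A_*$ does not vanish identically on $[0,1]$. Otherwise we would have $q=\frac12\Pi(\Gamma^+-\Gamma^-)$ with $\Gamma^\pm\in\partial\Phi(Z_0)$, and so $|q|\le\delta/2$. Choose $t_1\le1$ with $A_*(t_1)\ne0$, and cut $q$ off smoothly just before $t_1$. By monotonicity, $A_*(t_1)$ changes by at most the $L^1(0,t_1)$-norm of the modification. We obtain an active seed.

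Proposition~\ref{long} now gives a configuration with $a(T)\ne0$. Write $X=X_\parallel u+X_\perp$ with $X_\perp\perp u$, and set
\begin{align*}
a_j(t,X):=a_j(t,X_\parallel)\one_{|X_\perp|<1},\qquad q_j(t,X):=q(t)\one_{K_j+v_jt}(X_\parallel)\one_{|X_\perp|<1}.
\end{align*}
Keep the selection $\Gamma$ where $|X_\perp|<1$ and $X_\parallel\in\bigcup_j(K_j+v_jt)$, and put $\Gamma:=\gamma_0(t)$ elsewhere. Expand
\begin{align*}
F(t,X,\varepsilon):=\Gamma-\gamma_0(t)=\sum_{\mathcal S\subset\{1,\dots,n\}}c_{\mathcal S}(t,X)\prod_{j\in\mathcal S}\varepsilon_j.
\end{align*}
Then $|c_{\mathcal S}|\le C\omega(t)$ and, with $c_j:=c_{\{j\}}$,
\begin{align}\label{transport}
(\partial_t+v_ju\cdot\nabla_X)a_j=-\Pi c_j+q_j.
\end{align}

\emph{Step 3: oscillations.} For each large $k$, we shall choose first $\eta=\eta_k$ small and then a frequency $\mu=\mu_k$ large. A tilde on $a_j$, $c_{\mathcal S}$, $q_j$ denotes mollification in $(t,X)$ at scale $1/k$, with a nonnegative kernel that averages over later times only. Equation \eqref{transport} is preserved. Since the beams are disjoint up to $t_1$ and $q$ vanishes near $0$,
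\begin{align}\label{amp}
\sum_j|\tilde a_j(0,\cdot)|\le|a^0|,\qquad\sum_j|\tilde q_j|\le\|q\|_\infty.
\end{align}
For $t\le T$, all these functions are supported in a cylinder $Q:=[0,T]\times\{|X|\le R_0\}$ that does not depend on $k$. Let $\chi(s):=\operatorname{sgn}\sin(2\pi s)$, and let $\tilde\chi$ be its $k$th Fej\'er mean. It is a trigonometric polynomial with mean zero, $|\tilde\chi|\le1$, and $\tilde\chi\to\chi$ in $L^2(\T)$.

Set $\xi_j:=\xi_*+\eta v_j\nu$ and $\Pi_j:=\Pi(\xi_j)$. Then
\begin{align}\label{vel}
\nabla\lambda(\xi_j)=V+\eta v_ju+O(\eta^2),\qquad\Pi_j=\Pi+O(\eta).
\end{align}
Let $\Lambda_j:=A(\xi_j)-\lambda(\xi_j)I$. For $i\ne j$ and small $\eta$, the matrix $\Lambda_i+\Lambda_j$ is invertible. Indeed, the only eigenvalue of $A(\frac{\xi_i+\xi_j}2)$ near $\lambda(\xi_*)$ is $\lambda(\frac{\xi_i+\xi_j}2)$, and it differs from $\frac12(\lambda(\xi_i)+\lambda(\xi_j))$ by strict convexity or concavity in the direction $\nu$.

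Consequently, if $m\in\mathbb Z^n$ has at least two nonzero entries, then $\det(\sum_jm_j\kappa_j\Lambda_j)$ is a nonzero polynomial in $\kappa\in\R^n$. Choose $\kappa\in(1,2)^n$ at which none of these countably many polynomials vanishes. Define
\begin{align*}
\psi_j:=\kappa_j(\xi_j\cdot x-\lambda(\xi_j)t),\qquad y^0:=\sum_j\Pi_j\tilde a_j\,\tilde\chi(\mu\psi_j),\qquad f_k:=\sum_j\Pi_j\tilde q_j\,\tilde\chi(\mu\psi_j),
\end{align*}
and $\tilde F:=\sum_{\mathcal S}\tilde c_{\mathcal S}\prod_{j\in\mathcal S}\tilde\chi(\mu\psi_j)$. Since $\Lambda_j\Pi_j=0$,
\begin{align}\label{resid}
Ly^0+\tilde F-f_k=\tilde c_\emptyset+\sum_jr_j\tilde\chi(\mu\psi_j)+\sum_{|\mathcal S|\ge2}\tilde c_{\mathcal S}\prod_{j\in\mathcal S}\tilde\chi(\mu\psi_j),
\end{align}
where $r_j:=L(\Pi_j\tilde a_j)+\tilde c_j-\Pi_j\tilde q_j$. There are three kinds of terms.

First, by \eqref{group}, \eqref{transport}, and \eqref{vel}, we have $\Pi_jr_j=\Pi_j(I-\Pi)\tilde c_j+O(\eta)=O(\eta)$ for fixed $k$.

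Second, the terms with $(I-\Pi_j)r_j$ and those with $|\mathcal S|\ge2$ form a finite sum of expressions $b(t,x)\exp(2\pi\mathrm i\mu\sum_jm_j\psi_j)$. In each of them, $b$ is smooth, does not depend on $\mu$, and takes values in the range of $\Lambda:=\sum_jm_j\kappa_j\Lambda_j$. Such a term is cancelled, up to $O(1/\mu)$, by the corrector $-(2\pi\mathrm i\mu)^{-1}\Lambda^{-1}b\exp(2\pi\mathrm i\mu\sum_jm_j\psi_j)$, where $\Lambda$ is inverted on its range. The sum $y^1$ of these correctors is real, supported in $Q$, and $O(1/\mu)$ for fixed $k$ and $\eta$.

Third, let $L_V:=\sum_i(A_i-V_iI)\partial_{X_i}$. By \eqref{meanok}, its symbol is invertible almost everywhere. By Plancherel's theorem, the image of $C_c^\infty((0,T)\times\R^N)$ under $L_V$ is dense in $L^2$. Choose $y^2$ in this test space, independently of $\eta$ and $\mu$, with $\|L_Vy^2+\tilde c_\emptyset\|_{L^2}\le1/k$. Note that $L(\eta y^2)=L_Vy^2+\eta\partial_ty^2$.

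Set $y_k:=y^0+y^1+\eta y^2$. For small $\eta$, it is a smooth function on $[0,T]\times\T^N$. From now on, evaluate $F$ and $\Gamma$ at $\varepsilon_j=\chi(\mu\psi_j)$, and put
\begin{align*}
Z:=Z_0+\sum_ja_j\chi(\mu\psi_j),\qquad R^0:=Ly_k+F-f_k.
\end{align*}
Thus $\Gamma\in\partial\Phi(Z)$. As $\mu\to\infty$, the function $|\chi-\tilde\chi|^2(\mu\psi_j)$ converges weakly-$*$ in $X$ to its mean. The products $\tilde\chi(\mu\psi_i)\tilde\chi(\mu\psi_j)$, $i\ne j$, converge weakly-$*$ to $0$, because $\xi_i$ and $\xi_j$ are not parallel. We can therefore choose $\eta_k$, and then $\mu_k$, so that $y_k(t)$ is bounded in $L^\infty\cap L^1$, uniformly in $t$ and $k$, and
\begin{align}\label{limits}
\|R^0\|_{L^1L^2}\to0,\qquad\|Z_0+y_k-Z\|_{L^2(Q)}\to0,\qquad\|y_k(T)\|^2\to\sum_j\|a_j(T)\|^2>0.
\end{align}
This proves \eqref{size}. Since $y_k(0)=y^0(0)+O(1/\mu)$, properties (a) and (b) follow from \eqref{amp}. By \eqref{leb}, we may also require that $\iint\bar\omega|\eta_ky^2|\to0$.

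\emph{Step 4: the inequality.} Put $Y:=\bar z+y_k$ and $G:=Q\cap\{|\bar z-Z_0|\le1\}$. The left-hand side of \eqref{approx} equals $(\bar\gamma+F-\gamma-R^0)\cdot(\zeta-Y)$.

On $G$, write $\bar\gamma+F=\Gamma+(\bar\gamma-\gamma_0)$ and apply \eqref{three} with $(\zeta',\gamma')=(Z,\Gamma)$ and center $Z_0$. Outside $G$, apply it with $(\zeta',\gamma')=(\bar z,\bar\gamma)$ and center $\bar z$. We obtain \eqref{approx} with
\begin{align*}
P_k&:=C\omega|Y-Z|\one_G+C\bar\omega|y_k|\one_{G^c},\\
R_k&:=|R^0|+|\bar\gamma-\gamma_0|\one_G+|F|\one_{Q\setminus G}.
\end{align*}
By \eqref{leb} and \eqref{limits}, the function $|Y-Z|\one_G$ is bounded and tends to $0$ in measure, $|Q\setminus G|\to0$, and $\bar\omega$ is equi-integrable on $Q$. Moreover, $|F|\le C\omega(t)$, and $y_k=\eta_ky^2$ outside $Q$. Hence $P_k\to0$ in $L^1$ and $R_k\to0$ in $L^1L^2$. In the variable $x$, this is \eqref{errors}.
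\end{proof}

\begin{corollary}\label{cor}
Assume that the matrices $A_i$ do not all commute. Let $T\ge1$ and $\delta>0$. Let $\bar z$ be the solution with smooth data $(\bar z_0,\bar f)$, and assume that $\Phi(2\bar z)\in L^1((0,T)\times\T^N)$.
\begin{enumerate}
\item[(a)] There is a smooth $z_0$, with $\|z_0-\bar z_0\|_\infty\le\delta$, such that the solution with data $(z_0,\bar f)$ satisfies $z(T)\ne\bar z(T)$.
\item[(b)] If $\operatorname{diam}\partial\Phi(\bar z)\le\delta$ a.e., there is a smooth $f$, with $\|f-\bar f\|_\infty\le\delta$ and $f=\bar f$ for $t\ge1$, such that the solution with data $(\bar z_0,f)$ satisfies $z(T)\ne\bar z(T)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Proposition~\ref{optics} with $\bar\gamma:=\bar f-L\bar z$. Let $z_k$ be the strong solution with data $(\bar z_0+y_k(0),\bar f)$ in case (a), and $(\bar z_0,\bar f+f_k)$ in case (b). The error $e_k:=z_k-\bar z-y_k$ satisfies $\|e_k(0)\|=o(\eta_k^{N/2})$. By \eqref{approx},
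\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}\|e_k\|^2\le\int P_k\dd x+\|R_k\|\,\|e_k\|.
\end{align*}
Thus $\|e_k(T)\|=o(\eta_k^{N/2})$ by \eqref{errors}. In view of \eqref{size}, $z_k(T)\ne\bar z(T)$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Assume (i), and use an orthonormal basis in which all $A_i$ are diagonal. Take $\Phi(z):=\sum_j(\frac23|z_j|^{3/2}+\frac14z_j^4)$, and let $g(s):=s^{1/2}+s^3$ for $s\ge0$. Along its characteristics, each component satisfies $|z_j|'\le-g(|z_j|)+\|f\|_\infty$.

Let $\varphi'=-\frac12g(\varphi)$, where $\varphi(0)$ is the initial value of $|z_j|$ on the characteristic. Since $g(a+b)\ge\frac12(g(a)+g(b))$, the function $\varphi+4\|f\|_\infty^2$ is a supersolution. Moreover, $\varphi$ vanishes after the time $2\int_0^\infty\mathrm ds/g(s)\le5$. Therefore
\begin{align*}
\|z(t)\|_{L^q}\le d\max\{6-t,0\}\|z_0\|_{L^q}+4d\|f\|_\infty^2,
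\end{align*}
which is (ii). Clearly, (ii) implies (iii) and (iv).

Now assume that (i) fails, and let $\Phi$ satisfy \textbf{(H1)}. Corollary~\ref{cor}(a) with $\bar z=0$ shows that (iv) fails. Suppose that the system is FTISS in $\mathcal X$, and let $\delta:=1+\operatorname{diam}\partial\Phi(0)$. If $z_0=0$, $\|f\|_\infty\le\delta$, and $f=0$ for $t\ge1$, then $\|z(1)\|_{\mathcal X}\le\vartheta(\delta)$. Restarting at time $1$, we get $z(T)=0$ for $T:=1+\max_{s\le\vartheta(\delta)}T_*(s)$. This contradicts Corollary~\ref{cor}(b) with $\bar z=0$. Thus (iii) fails as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
For an integer $T\ge1$, let $\mathcal F_T:=\{z_0\in\mathcal X\mid z(T)=0\}$. This set is closed by \eqref{contr}. If its interior were nonempty, it would have a smooth interior point $\bar z_0$. The corresponding solution satisfies $\Phi(2\bar z)\in L^1$ by Lemma~\ref{wp} and \textbf{(H2)}, so Corollary~\ref{cor}(a) gives a contradiction. The set in (i) is $\bigcup_T\mathcal F_T$ and is therefore meagre.

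For (ii), argue in the same way in the space of disturbances, using Corollary~\ref{cor}(b). It applies for every $\delta>0$, because $\partial\Phi$ is single-valued.
\end{proof}

\section{Failure of the FTISS for a class of wave equations}\label{sec:wave}

In this section, we apply the construction to
\begin{align}\label{wave}
w_{tt}-\Delta w+g(w_t)+h(w)\ni0\quad\text{in }\R_{>0}\times\T^N,\qquad(w,w_t)(0)=(w_0,w_1).
\end{align}
Let $H(w):=\int_0^wh$. We impose the following conditions:
\begin{enumerate}
\item[\textbf{(H3)}] $g$ is nondecreasing, has polynomial growth, and satisfies $g(0)=0$; its jumps are filled in;
\item[\textbf{(H4)}] $h$ is continuous, $wh(w)\ge0$, and $|h|\le C(1+H)$.
\end{enumerate}
Both functions may be arbitrary finite sums of terms $k|s|^{r-1}s$ with $k,r>0$. This includes the usual power-law finite-time and fixed-time controllers of the double integrator. Since $h$ need not be Lipschitz, we do not assume uniqueness.

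A \emph{finite-energy solution} on $[0,T]$ is a weakly continuous curve $(w,w_t)$ in $H^1\times L^2$ for which there is $\gamma\in L^1$, with $\gamma\in g(w_t)$ a.e., such that $w_{tt}-\Delta w+\gamma+h(w)=0$ in distributions and
\begin{align}\label{energy}
\mathcal E(t)+\int_0^t\int\gamma w_t\le\mathcal E(0),\quad\forall t\in[0,T],\qquad\mathcal E:=\int\Big(\frac{w_t^2+|\nabla w|^2}2+H(w)\Big)\dd x.
\end{align}
Our third main result concerns all such solutions.

\begin{theorem}\label{th3}
Let $N\ge2$, and assume \textbf{(H3)} and \textbf{(H4)}. For all $T\ge1$ and $\delta>0$, there are smooth data with $\|w_0\|_{C^1}+\|w_1\|_\infty\le\delta$ such that no finite-energy solution of \eqref{wave} satisfies $(w,w_t)(T)=0$. In particular, the feedback $-g(w_t)-h(w)$ does not yield the FTISS in $H^1\times L^2$ or in $W^{1,\infty}\times L^\infty$.
\end{theorem}
\begin{proof}
Let $z:=(w_t,\nabla w)$, and let $e_0$ be the first basis vector of $\R^{1+N}$. Then $Lz=-(\gamma+h(w))e_0$, where $A(\xi)(z^0,z'):=-(\xi\cdot z',z^0\xi)$. These matrices do not commute for $N\ge2$. The potential $\Phi(z):=\int_0^{z^0}g$ satisfies \textbf{(H1)}. Apply Proposition~\ref{optics}(a) with $\bar z=\bar\gamma=0$ and with $\delta/4$ in place of $\delta$.

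The curved eigenvalues are $\pm|\xi|$, and their eigenvectors have $z'$ parallel to $\xi$. By Step~3 of that proof, the last $N$ components of $y_k(0)$ therefore have the form
\begin{align*}
\sum_jb_j(x)\,\xi_j\,\tilde\chi(\mu\kappa_j\xi_j\cdot x)+O(1/\mu),
\end{align*}
with smooth scalar functions $b_j$ that have small support and do not depend on $\mu$. Let $\Xi$ be a periodic primitive of $\tilde\chi$, and take
\begin{align*}
w_0:=\sum_j\frac{b_j(x)}{\mu\kappa_j}\Xi(\mu\kappa_j\xi_j\cdot x),\qquad w_1:=e_0\cdot y_k(0).
\end{align*}
Then $w_0$ and $z(0)-y_k(0)$ are uniformly $O(1/\mu)$. Since $\mu_k$ is chosen last, we may assume that they are $o(\eta_k^N)$. For large $k$, the data thus have the required size.

Let $w$ be any finite-energy solution with these data, and set
\begin{align*}
\mathcal D(t):=\frac12\|z-y_k\|^2+\int H(w)\dd x.
\end{align*}
We have $\mathcal D(0)=o(\eta_k^N)$. By \eqref{size} and \eqref{energy}, both $\|w\|_{H^1}$ and $\|z-y_k\|$ are $O(\eta_k^{N/2})$ on $[0,T]$. Testing the equation with $y_k$, and then using \eqref{energy}, \eqref{approx}, and \eqref{errors}, we obtain
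\begin{align*}
\mathcal D(t)&\le\mathcal D(0)+\int_0^t\int\Big(-(\gamma e_0+Ly_k)\cdot(z-y_k)+h(w)\,e_0\cdot y_k\Big)\\
&\le o(\eta_k^N)+\int_0^t\int|h(w)||y_k|.
\end{align*}

By \textbf{(H4)}, $h(0)=0$, and for each $\epsilon>0$ we have $|h(w)|\le\epsilon+C_\epsilon w^2+CH(w)$, where $C$ does not depend on $\epsilon$. Fix $q>2$ with $H^1\subset L^q$. By \eqref{size},
\begin{align*}
\int w^2|y_k|\dd x\le\|w\|_{L^q}^2\|y_k\|_{L^{q/(q-2)}}=o(\eta_k^N).
\end{align*}
Consequently, $\mathcal D(t)\le(C\epsilon+o(1))\eta_k^N+C\int_0^t\mathcal D$. Gronwall's inequality and the arbitrariness of $\epsilon$ give $\mathcal D(T)=o(\eta_k^N)$, uniformly over all solutions. Since $\|y_k(T)\|^2\ge c\eta_k^N$, we conclude that $z(T)\ne0$ for large $k$.
\end{proof}

\section{Conclusion}\label{sec:end}

We showed that a constant-coefficient symmetric hyperbolic system on a torus can be made FTISS by a pointwise damping satisfying \textbf{(H1)} exactly when its matrices commute, that is, when it decouples into scalar transport equations. In all other cases, no choice of gains or exponents within this class is sufficient, and under \textbf{(H2)} generic solutions never come to rest.

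The results concern data and disturbances measured by their amplitude or energy. They do not exclude settling times that depend on higher Sobolev norms. Potentials of superpolynomial growth, feedback that does not derive from a convex potential, and domains with boundary are not covered, and are natural subjects for further work.

\end{document}
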